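# COVARIANCE SELECTION OVER DENSE RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

A positive definite matrix is determined by its entries on the diagonal and edges of a graph, together with the remaining entries of its inverse. We solve these equations asymptotically over a random graph of fixed edge density $\theta$ on $p$ vertices, for a class of random data containing orthogonally invariant and sample covariance matrices. Under a feasibility condition, automatic for well conditioned data, four scalar equations give the limiting spectrum, determinant and distribution of entries. This yields a maximum likelihood theory for covariance selection when the true concentrations on the edges are independent, centred and of order $p^{-1/2}$, and the sample size satisfies $n/p\to\gamma>1-\sqrt{1-\theta}$. If true concentrations vanish with positive probability, the likelihood ratio statistic for a null edge tends to an explicit multiple of $\chi^2_1$, and the multiple can be estimated from the fit.

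*AMS 2020 subject classifications.* Primary 62H22; secondary 60B20, 46L54.

*Key words and phrases.* Covariance selection, random graph, free convolution, likelihood ratio, $I$-divergence.

## 1. Introduction

Let $G$ be a graph on $\{1,\dots,p\}$, with edges $E$ and nonedges $\tilde E$. Speed and Kiiveri (1986, Theorem 1) showed that for positive definite $L$ and $M$ there is exactly one positive definite $K$ with

$$K(i,j)=L(i,j)\ \text{ if } i=j \text{ or } \{i,j\}\in E,\qquad K^{-1}(i,j)=M(i,j)\ \text{ if } \{i,j\}\in\tilde E. \tag{1}$$

When $L$ is a sample covariance matrix and $M=I$, these are the likelihood equations of Dempster (1972). For triangulated graphs they then have a closed form solution and an exact distribution theory [see Porteous (1989)]. Almost no large graph is triangulated. For the others $K$ is found by iteration, and inference rests on approximations in which $p$ is held fixed [Eriksen (1996)].

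We determine what $K$ looks like over a typical large graph of edge density $\theta$. In the simplest case $M=I$, and $L$ is orthogonally invariant and independent of $G$, with eigenvalues filling an interval of $(0,\infty)$ according to a law $\mu$. Convolve $\mu$ freely with a semicircle law of variance $\sigma^2$, translate the result, and take its image $\nu$ under

$$f_c(u)=\tfrac12\big(u+\sqrt{u^2+4c}\,\big).$$

Then $\nu$ is the limiting spectral distribution of $K$, where the translation, $c$ and $\sigma$ are fixed by

$$\int x\,d\nu=\int x\,d\mu,\qquad \iint\frac{xy}{xy+c}\,d\nu\,d\nu=\theta,\qquad c^2\operatorname{var}_\nu(1/x)=(1-\theta)\sigma^2 .$$

Section 2 sets up the general equations and shows when they are solvable. They allow nondiagonal $M$, singular $L$, and samples from a distribution which is itself Markov over $G$. Section 3 states the limit theorem and its consequences for estimation and testing. These are analogues of the results of Sur and Candès (2019) and Sur, Chen and Candès (2019) on logistic regression. For the earlier theory of existence of the estimate when $n<p$, see Uhler (2012) and Bernstein et al. (2021).

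Equations of this type are familiar for convex problems with independent Gaussian constraints [Gordon (1988), Bayati and Montanari (2011), Thrampoulidis et al. (2015)]. The constraints in (1) are coordinates, and those results do not apply. The closest work known to us is that of Potechin and Xu (2026), who find the Lovász number of a random graph by an iterative construction using graph matrices and their free independence. De la Cerda et al. (2026) adapt that method to ellipsoid fitting; for the same problem see also Misiakiewicz and Wen (2026) and Koehler and Sohn (2026). The main results of these papers are optimal values and feasibility thresholds, whereas we need the optimiser itself, down to single entries.

The proofs are in Section 4. Our path matrices are graph matrices of a related kind [see also Jones and Pesenti (2024)], and the map we iterate follows the idea of approximate message passing. We solve (1) exactly in a limiting operator algebra, and return to finite $p$ through the Pythagorean identity for $I$-divergence. Section 5 contains some comments.

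## 2. The limiting equations

Fix $0<\theta<1$ and put $\eta=1-\theta$. Each pair of vertices is an edge of $G$ independently with probability $\theta$. Limits are taken as $p\to\infty$, and "whp" means with probability tending to one. For matrices we write $\tau=p^{-1}\operatorname{tr}$, $\|B\|_1=\tau|B|$ and $\|B\|_2^2=\tau(B^TB)$. The operator norm is $\|B\|$.

The following matrices are independent of each other and of $G$.

- $\Gamma$ is symmetric with zero diagonal. The $\sqrt p\,\Gamma(i,j)$, $i<j$, are independent copies of a variable $\zeta$ with mean 0, variance 1 and all moments finite.
- For $j=1,\dots,r$, $X_j$ is a $p\times n_j$ standard Gaussian matrix, with $n_j/p\to\gamma_j\in(0,\infty)$.

Put $V_j=X_jX_j^T/n_j$. Let $A$ equal $\theta^{-1/2}\Gamma$ on the edges of $G$ and zero elsewhere. Then $\|A\|\to2$ in probability and the $\|V_j\|$ are bounded whp [Bai and Yin (1988), Geman (1980)].

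Our reference for free probability is Nica and Speicher (2006). Let $a,s,v_1,\dots,v_r$ be free self-adjoint elements of a $C^*$-algebra with a faithful trace, again written $\tau$. Here $a$ and $s$ are standard semicircular, and $v_j$ has the Marchenko–Pastur law with mean 1 and variance $1/\gamma_j$. Let $\mathscr D$ be the norm closure of the self-adjoint real polynomials in $a,v_1,\dots,v_r$. Define $\mathscr D_s$ in the same way with $s$ included.

A sequence of random symmetric matrices $B$ is *regular with limit* $b\in\mathscr D$ if for every $\varepsilon>0$ there is a self-adjoint real polynomial $P$ with

$$\|b-P(a,v)\|\le\varepsilon\quad\text{and}\quad\|B-P(A,V)\|\le\varepsilon\ \text{ whp}.$$

**EXAMPLE 1.** Let $L$ and $M$ be orthogonally invariant, and independent of each other and of $G$. Suppose that the ordered eigenvalues of each satisfy $\max_i|\lambda_i-q(i/p)|\to0$ in probability, for some continuous $q$ on $[0,1]$. Take $\gamma_1=\gamma_2=2$. By invariance we may give $L$ the eigenvectors of $V_1$, and then $\|L-q(F(V_1))\|\to0$, where $F$ is the Marchenko–Pastur distribution function. Treat $M$ likewise with $V_2$. Thus $L$ and $M$ are regular, with free limits.

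**EXAMPLE 2.** Fix $|\rho|<\frac12$. Whp $\Sigma=(I+\rho A)^{-1}$ is positive definite, and $N(0,\Sigma)$ is then Markov over $G$. The sample covariance matrix of $n=n_1$ observations, with known zero mean, can be written $S=\Sigma^{1/2}V_1\Sigma^{1/2}$. It is regular with limit

$$l=(1+\rho a)^{-1/2}v_1(1+\rho a)^{-1/2}.$$

Now let $l,m\in\mathscr D$ with $l\ge0$, and put $\mathscr E=\operatorname{span}\{1,a\}$. For $c>0$, $\sigma\ge0$ and $d=\beta+\alpha a\in\mathscr E$, define

$$k=f_c\big(l-c(m+d)+\sigma s\big). \tag{2}$$

Since $f_c$ is the inverse of $x\mapsto x-c/x$ on $(0,\infty)$, the element $k$ is positive and invertible, and

$$k-l-\sigma s=c\,(k^{-1}-m-d). \tag{3}$$

Write $\nu$ for the spectral law of $k$. The *limiting equations* for $(c,\sigma,\alpha,\beta)$ are

$$\tau(k)=\tau(l),\qquad \tau(ak)=\tau(al), \tag{4a}$$

$$\iint\frac{xy}{xy+c}\,\nu(dx)\,\nu(dy)=\theta, \tag{4b}$$

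$$\|k-l\|_2^2=\theta\sigma^2. \tag{4c}$$

We call $l$ *feasible* if there is a $z\in\mathscr D_s$ such that

$$l+z\text{ is positive and invertible},\qquad \tau(z)=\tau(az)=0,\qquad \sqrt\theta\,\|z\|_2\le\tau(sz). \tag{5}$$

Every invertible $l$ is feasible, with $z=0$.

**PROPOSITION 1.** *The equations (4) have a solution iff $l$ is feasible. The solution is then unique.*

**PROOF.** We use two standard facts. First, for positive invertible $k$ and $k'$,

$$\tau\{(k-k')(k'^{-1}-k^{-1})\}=\tau\{(k-k')k^{-1}(k-k')k'^{-1}\}\ge\frac{\|k-k'\|_2^2}{\|k\|\,\|k'\|}. \tag{6}$$

Second, if $b\in\mathscr D$ and $f$ is smooth, then $\tau\{sf(b+\sigma s)\}$ is $\sigma$ times the mean of $\{f(u)-f(u')\}/(u-u')$, where $u,u'$ are independent with the law of $b+\sigma s$ [Voiculescu (1998)]. For $f=f_c$ this reads

$$\tau(sk)=\sigma\iint\frac{xy}{xy+c}\,d\nu\,d\nu. \tag{7}$$

We also note that

$$1-c\,\tau(k^{-1})^2\le\iint\frac{xy}{xy+c}\,d\nu\,d\nu\le\frac{\tau(k)^2}{c}. \tag{8}$$

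*Necessity and uniqueness.* Suppose (4) holds. Then $\tau(sk)=\theta\sigma$, so $z=k-l$ satisfies (5). Moreover $k-l=\theta\sigma s+g$, where $g\perp s$ and $\|g\|_2^2=\theta\eta\sigma^2$. The left side of (3) is $g-\eta\sigma s$, which is orthogonal to $k-l$.

Any $z$ satisfying (5) has the form $ts+z'$ with $z'\perp s$ and $\|z'\|_2\le t\sqrt{\eta/\theta}$. Hence $\tau\{z(g-\eta\sigma s)\}\le0$. By (3) and (4a),

$$\tau\{(l+z-k)(k^{-1}-m)\}\le0. \tag{9}$$

If $k$ and $k'$ both come from solutions, apply (9) in each direction and add. Then (6) gives $k=k'$. Now (4c), (4b) and (3) determine $\sigma$, $c$ and $d$ in turn.

*Existence for invertible $l$.* Fix $c$ and $\sigma$, and let $\phi'=f_c$. Equation (4a) says that $d$ is a stationary point of

$$d\mapsto\tau\phi\big(l-c(m+d)+\sigma s\big)+c\,\tau(ld).$$

This function is strictly convex on $\mathscr E$. It tends to infinity along every ray $td_0$: quadratically if $d_0$ has a negative part, and otherwise because the linear term dominates the logarithmic decrease of $\phi$ at $-\infty$. So (4a) determines $d$ as a continuous function of $(c,\sigma)$. With this $d$, put

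$$u=\tau\{(k-l)(k^{-1}-m)\},\qquad w=\theta-\iint\frac{xy}{xy+c}\,d\nu\,d\nu .$$

By (3) and (7), $\|k-l\|_2^2=\sigma^2(\theta-w)+cu$. It is therefore enough to find a common zero of $u$ and $w$. Consider a rectangle $[c_0,c_1]\times[0,\sigma_1]$.

- On $\sigma=0$ we have $u\ge0$.
- On $c=c_1$ we have $w>0$ if $c_1$ is large, by (8).
- On $\sigma=\sigma_1$ we have $w>0$ if $\sigma_1$ is large, by (7) and $\tau(sk)\le2\tau(l)$.
- On $c=c_0$, with $c_0$ small, $u\ge0$ implies $w<0$. Indeed $u\ge0$ gives $\tau(lk^{-1})\le1+2\|m\|\tau(l)$, which bounds $\tau(k^{-1})$, and (8) applies.

If $u+iw$ never vanished, it would have a continuous argument on the rectangle, lying in $(0,\pi/2]$ at $(c_1,0)$. Following the side $\sigma=0$, we find that the argument is negative at $(c_0,0)$. Following the two sides on which $w>0$, we find that it is positive at $(c_0,\sigma_1)$. So it vanishes at a point with $c=c_0$. There $u>0$ and $w=0$, which is impossible.

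*Existence for feasible $l$.* Solve (4) for $l+\varepsilon$, which satisfies (5) with the same $z$. By (9), $\tau(k^{-1})$ stays bounded as $\varepsilon\downarrow0$. Then (8) keeps $c$ in a compact subset of $(0,\infty)$, and $\theta\sigma\le2\tau(k)$ bounds $\sigma$. By (3), $d$ is the orthogonal projection of $k^{-1}-m$ on $\mathscr E$, so it is bounded too. Any limit point solves (4) for $l$. □

If $l$ and $m$ do not involve $a$, the symmetry $a\mapsto-a$ and uniqueness give $\alpha=0$. If $m$ is also scalar, (3) and (7) reduce (4) to the three equations of Section 1.

**PROPOSITION 2.** *In Example 2, $l$ is feasible whenever $\gamma=\gamma_1>1-\sqrt{1-\theta}$.*

**PROOF.** If $\gamma>1$ then $l$ is invertible.

If $\gamma=1$ then $l$ has no atom at 0. Choose a continuous $g$ with $0\le g\le3$, equal to 3 near 0, and with $\|g(l)\|_2$ small. Let $d$ be the projection of $g(l)$ on $\mathscr E$. Then $z=\varepsilon\{s+g(l)-d\}$ satisfies (5) for small $\varepsilon$.

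If $\gamma<1$ then 0 is isolated in the spectrum of $l$, and its spectral projection $e$ has trace $1-\gamma$. A nonzero $d\in\mathscr E$ has trivial kernel, so $\|d-ede\|_2^2$ is a positive definite form on $\mathscr E$. We can therefore choose $d$ so that $e-d+ede\perp\mathscr E$. Put

$$z=\varepsilon(s-ese)+C\varepsilon^2(e-d+ede).$$

Relative to $e$ and $1-e$, for small $\varepsilon$, one diagonal block of $l+z$ is $C\varepsilon^2e$, the other is bounded below by a positive constant, and the off-diagonal block has norm at most $3\varepsilon$. So $l+z$ is positive and invertible if $C$ is large and $\varepsilon$ is then small. Finally, $\tau(sz)^2/\|z\|_2^2\to1-(1-\gamma)^2>\theta$ as $\varepsilon\downarrow0$. □

## 3. Limit theorems

An empirical distribution will be said to converge if the average of every Lipschitz function converges in probability.

**THEOREM 1.** *Let $L$ and $M$ be regular with limits $l$ and $m$, where $l\ge0$ is feasible. Let $c,\sigma,\alpha,\beta,k,\nu$ be given by (2) and (4). Then whp (1) has a unique positive definite solution $K$, and the following hold in probability.*

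(i) *The spectral distribution of $K$ converges to $\nu$, and $p^{-1}\log\det K\to\int\log x\,d\nu$.*

(ii) *If $B$ is regular with limit $b$, then $\tau(BK)\to\tau(bk)$ and $\tau(BK^{-1})\to\tau(bk^{-1})$.*

(iii) *Over the nonedges, the empirical distribution of the entries of $\sqrt p\,(K-L)$ converges to $N(0,\theta\sigma^2/\eta)$.*

(iv) *Over the edges, the joint empirical distribution of the entries of $\sqrt p\,\Gamma$ and $\sqrt p\,(K^{-1}-M-\alpha A)$ converges to the product of the law of $\zeta$ and $N\big(0,\eta\sigma^2/(\theta c^2)\big)$.*

For the statistical application take $L=S$ from Example 2 and $M=I$, so that $K$ is the maximum likelihood estimate of $\Sigma$. The $I$-divergence is

$$\mathscr I(P|R)=\tfrac12\{\operatorname{tr}(PR^{-1})-p-\log\det(PR^{-1})\}.$$

Let $K^+$ and $K^-$ be the estimates over the graphs $G^+$ and $G^-$ obtained from $G$ by including and excluding the pair $\{1,2\}$. The likelihood ratio statistic for this edge is

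$$\Lambda=n(\log\det K^--\log\det K^+).$$

From the eigenvalues $\lambda_i$ of $K$ and the residuals, define $\hat c$ and $\hat\sigma$ by

$$\frac1{p^2}\sum_{i,j}\frac{\lambda_i\lambda_j}{\lambda_i\lambda_j+\hat c}=\theta,\qquad \hat\sigma=\Big(\frac{\pi\eta p}{2\theta}\Big)^{1/2}\frac1{|\tilde E|}\sum_{\{i,j\}\in\tilde E}|K(i,j)-S(i,j)|.$$

**THEOREM 2.** *In Example 2 let $n/p\to\gamma>1-\sqrt{1-\theta}$, or more generally let $l$ be feasible. Solve (4) with $m=1$. Then the estimate $K$ exists whp, and the following hold.*

(i) *In probability, $\hat c\to c$, $\hat\sigma\to\sigma>0$, and*

$$\frac2p\,\mathscr I(\Sigma|K)\to\tau\{(1+\rho a)^{-1}k^{-1}\}-1+\tau\log k+\tau\log(1+\rho a).$$

*If $\gamma>1$, the deviance $n\log(\det K/\det S)$, divided by $p^2$, converges in probability to $\gamma(\tau\log k-\tau\log l)$.*

(ii) *Given that $\{1,2\}$ is an edge, with true concentration $\rho A(1,2)$,*

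$$\sqrt p\,\{K^{-1}(1,2)-\alpha A(1,2)\}\Rightarrow N\Big(0,\frac{\eta\sigma^2}{\theta c^2}\Big).$$

(iii) *Suppose that $\rho=0$ or $\mathbb P(\zeta=0)>0$. Given the null hypothesis $\rho\Gamma(1,2)=0$,*

$$\Lambda\Rightarrow\frac{\gamma\sigma^2}{c}\,\chi_1^2\qquad\text{and}\qquad\frac{p\,\hat c}{n\,\hat\sigma^2}\,\Lambda\Rightarrow\chi^2_1 .$$

The corrected test in (iii) requires no knowledge of $\rho$ or of the law of $\zeta$. Probabilities refer jointly to the graph, the weights and the sample.

## 4. Proofs

### 4.1. Path matrices

Let $\xi$ be the symmetric matrix with zero diagonal which equals $\sqrt{\theta/\eta}$ on nonedges and $-\sqrt{\eta/\theta}$ on edges. Its entries above the diagonal are independent, with mean 0 and variance 1. Write $\circ$ for the entrywise product. If $H$ has zero diagonal, then

$$\sqrt\eta\,H+\sqrt\theta\,\xi\circ H=\eta^{-1/2}1_{\tilde E}\circ H,\qquad \sqrt\theta\,H-\sqrt\eta\,\xi\circ H=\theta^{-1/2}1_{E}\circ H. \tag{10}$$

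We define letters and words recursively. A *word* is a finite string of letters. The *colours* $0,1,\dots,r$ are letters. A word $w$ is *open* if it is nonempty and is not a single bracket, and each open word gives a new letter $[w]$, called a *bracket*. The mirror image of $w$, reversed at every level, is $w^*$.

Deleting the bracket signs from $w$ leaves a sequence of colours, the *steps* of $w$. A *path* for a word with $N$ steps is a sequence of distinct vertices $i_0,\dots,i_N$, together with a column of $X_j$ for each step of colour $j\ge1$, no column being used twice. Its weight is the product of the following factors:

- $\Gamma(i_{t-1},i_t)$, if step $t$ has colour 0;
- $X_j(i_{t-1},u)X_j(i_t,u)/\sqrt{n_jp}$, if step $t$ has colour $j\ge1$ and column $u$;
- $\xi(i_t,i_{t'})$, for each bracket, at any level, which encloses exactly the steps $t+1,\dots,t'$.

Let $T_w(i,i')$ be the total weight of the paths from $i$ to $i'$, and let $T_\varnothing=I$. Then $T_w^T=T_{w^*}$ and $T_{[w]}=\xi\circ T_w$. Different paths with the same ends have uncorrelated weights, since they use different sets of entries of $\Gamma$ and the $X_j$.

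Let $\mathscr F$ be the real Hilbert space with the words as an orthonormal basis. This is the full Fock space over the letters. For a letter $\ell$ define an operator by

$$x_\ell\,w=\ell w+1(w=\ell^*w')\,w'+\kappa_\ell\,1(w\text{ begins with }\ell)\,w, \tag{11}$$

where $\kappa_j=\gamma_j^{-1/2}$ for the colours $j\ge1$, and $\kappa_\ell=0$ for all other letters. Put $x_\varnothing=1$, and define $x_{\ell w}$ recursively by

$$x_\ell x_w=x_{\ell w}+1(w=\ell^*w')\,x_{w'}+\kappa_\ell\,1(w\text{ begins with }\ell)\,x_w. \tag{12}$$

Then $x_w\varnothing=w$. Set $\tau(x)=\langle x\varnothing,\varnothing\rangle$. A *path polynomial* $Y$ is a fixed real polynomial in the $T_w$. Its *limit* $y$ is the same polynomial in the $x_w$.

**LEMMA 1.** *For a path polynomial, $\max_i|Y(i,i)-\tau(y)|\to0$ in probability, and $\max_{i\ne j}|Y(i,j)|\le p^{-1/4}$ whp.*

**PROOF.** Expand $\mathbb E(T_{w_1}\cdots T_{w_q})(1,1)$ as a sum over closed walks. The nodes are vertices and columns, and the links are entries of $\Gamma$ and the $X_j$. If links are traversed $N$ times in all, each term is $O(p^{-N/2})$. It vanishes unless every link used is used at least twice. The walk then visits at most $N/2$ nodes besides 1, with equality only if it traces a tree, crossing each link once in each direction. The remaining walks contribute $O(p^{-1/2})$.

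As in the moment proofs of the Wigner and Marchenko–Pastur laws, tree walks correspond, up to relabelling, to noncrossing partitions of the steps. Two steps of colour 0 along the same link form a block. So do the $t$ steps through one column of $X_j$, and such a block contributes $\gamma_j^{1-t/2}$. Each word traces a path iff no block is a singleton and no block contains two steps of one word.

A bracket joins the ends of a segment of the tree traversed by its word. Hence at most two brackets join any pair of vertices. The expected product of the $\xi$ factors is 1 if every bracket has a twin, in another word, which traverses the same segment backwards. Otherwise it is 0. The steps inside twins are matched in blocks of size two. If one bracket lies inside another, so do their twins. Thus outermost brackets are twinned with outermost brackets, and their contents are mirror images.

The limit is therefore a sum over the noncrossing partitions of the *letters* of $w_1,\dots,w_q$ in which no block contains two letters of one word. Each block is either a pair $\{\ell,\ell^*\}$, of weight 1, or $t\ge3$ copies of a colour $j\ge1$, of weight $\kappa_j^{t-2}$.

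Suppose that two consecutive words are $\ell$ and $w$. Since there are no crossings or singletons, $\ell$ can share a block only with the first letter of $w$. It may fail to do so, form a pair with that letter, or lie with it in a larger block. These three cases give the three terms of (12). Hence the limits of expectations respect (12) inside any product. These relations reduce every polynomial to a linear combination of words, and $T_w(1,1)=0=\tau(x_w)$ for $w\ne\varnothing$. It follows that $\mathbb EY(1,1)\to\tau(y)$.

For the variance, apply the same count to two closed walks from 1. If together they trace a tree, crossing each link twice, they share no link and no node other than 1. Their weights are then independent. So $\operatorname{var}Y(1,1)=O(p^{-1/2})$. By symmetry we also have

$$\mathbb EY(1,2)^2\le\mathbb E(YY^T)(1,1)/(p-1)=O(p^{-1}).$$

For a polynomial of bounded degree in independent variables, drawn from finitely many laws with all moments finite, each $L^q$ norm is at most a constant times the $L^2$ norm [Mossel et al. (2010), Section 3]. A union bound completes the proof. □

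In particular $\tau(Y)\to\tau(y)$, and the spectral distribution of a symmetric path polynomial converges, with all its moments, to that of its limit. The functional $\tau$ is a trace on the norm closure $\mathscr A$ of the polynomials in the $x_w$. It is faithful because $\varnothing$ is cyclic, and $x_w^*=x_{w^*}$. We identify $x\in\mathscr A$ with the vector $x\varnothing$.

**LEMMA 2.** *Let $w$ range over finitely many open words other than $0$. The variables $\sqrt p\,T_w(1,2)$ and $\sqrt p\,T_w(3,4)$ converge, with all moments, to independent standard normal variables. They are asymptotically independent of the values of $\xi$ and $\sqrt p\,\Gamma$ at $\{1,2\}$ and $\{3,4\}$. Moreover $T_w(1,2)$ does not involve $\xi(1,2)$ or $\Gamma(1,2)$.*

**PROOF.** The last assertion is clear from the definition. Paths with an interior vertex in $\{1,2,3,4\}$ contribute $o(1)$ in $L^2$, and hence in every $L^q$. Discarding them makes the stated independence exact.

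A path with $N\ge1$ interior nodes carries a normalising factor of order $p^{-N/2}$, including the $\sqrt p$. In a nonzero term of a joint moment, each interior node lies on at least two paths. The leading terms are those in which each lies on exactly two. Two paths meeting at such a node must share both its links, and so coincide throughout. Every bracket has an interior end, so their brackets coincide as well. Thus the paths fall into pairs with the same word and the same ends, and each pair contributes 1. These are the Gaussian moments. □

### 4.2. An exact solution in the limit

Let $\mathscr V$ consist of the reversal invariant vectors in the closed span of the letter 0 and the brackets. By (11), each $g\in\mathscr V$ is the sum of a creation operator and its adjoint. It is therefore semicircular, with $\|g\|=2\|g\|_2$. Orthogonal elements of $\mathscr V$, together with $x_1,\dots,x_r$, form a free family [Nica and Speicher (2006), Lecture 7].

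By (10), $A=\sqrt\theta\,T_0-\sqrt\eta\,T_{[0]}$. Also $V_j^\circ=I+\kappa_jT_j$ satisfies $\|V_j-V_j^\circ\|\to0$ in probability. We may thus realise $\mathscr D$ in $\mathscr A$ by taking

$$a=\sqrt\theta\,x_0-\sqrt\eta\,x_{[0]},\qquad v_j=1+\kappa_jx_j.$$

Let $\mathscr T$ consist of the reversal invariant vectors in the closed span of the open words other than 0. A reversal invariant vector belongs to $\mathscr T$ iff it is orthogonal to 1 and to $\mathscr V$. The map $w\mapsto[w]$ extends to an isometry $h\mapsto[h]$ of $\mathscr T$ into $\mathscr V$, with range orthogonal to $a$. It is the limiting form of $H\mapsto\xi\circ H$. In view of (10), the next result solves (1) in $\mathscr A$.

**PROPOSITION 3.** *Suppose (4) holds. There is a self-adjoint $h\in\mathscr A\cap\mathscr T$ with $\|h\|_2=\sigma$ such that, when $\sigma s$ is replaced by $[h]$ in (2),*

$$k=l+\sqrt\theta\,\big(\sqrt\eta\,h+\sqrt\theta\,[h]\big),\qquad k^{-1}=m+d+\frac{\sqrt\eta}{c}\big(\sqrt\theta\,h-\sqrt\eta\,[h]\big). \tag{13}$$

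*Furthermore $h$ is an operator norm limit of finite combinations of words lying in $\mathscr T$.*

**PROOF.** Let $h$ lie on the sphere of radius $\sigma$ in $\mathscr T$. Then $[h]$ is semicircular with variance $\sigma^2$ and free from $\mathscr D$. So $k_h=f_c(l-c(m+d)+[h])$ satisfies (4). Put

$$\Psi(h)=(\theta\eta)^{-1/2}\,(k_h-l-\theta[h]).$$

This element is orthogonal to 1 and $a$ by (4a), and to $[h]$ by (4b) and (7). Any element of $\mathscr V$ orthogonal to $a$ and $[h]$ is centred and free from the algebra containing $\Psi(h)$, so it is orthogonal to $\Psi(h)$ too. Hence $\Psi(h)\in\mathscr T$. By (4c), its squared length is $(\theta\sigma^2-\theta^2\sigma^2)/(\theta\eta)=\sigma^2$. Thus $\Psi$ maps the sphere to itself.

For two points of the sphere write $g=[h]-[h']$ and $\delta=k_h-k_{h'}$. Since $\delta-\theta g\in\mathscr T$, we have $\tau(\delta g)=\theta\|g\|_2^2$. On the other hand, (3) gives $g=\delta+c(k_{h'}^{-1}-k_h^{-1})$. By (6), $\tau(\delta g)\ge(1+c/C^2)\|\delta\|_2^2$, where $C$ is the common norm of the $k_h$. Therefore

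$$\theta\eta\,\|\Psi(h)-\Psi(h')\|_2^2=\|\delta\|_2^2-\theta^2\|g\|_2^2\le\Big(\frac{\theta}{1+c/C^2}-\theta^2\Big)\|h-h'\|_2^2 .$$

The factor on the right is less than $\theta\eta$, so $\Psi$ is a strict contraction. Its fixed point lies in $\mathscr A$ and satisfies the first equation of (13). The second follows from (3).

Finally, approximate $h$ in norm by a self-adjoint polynomial $x$, and remove the components of $x$ along 1 and $\mathscr V$. These have total operator norm at most $3\|x-h\|_2$. □

### 4.3. Restoring positive definiteness

Replacing $h$ by path matrices in (13) gives matrices which satisfy the linear constraints in (1) exactly. Lemma 1 does not exclude a few negative eigenvalues, and we must remove these without disturbing the constraints.

**LEMMA 3.** *Let $R$ be a fixed symmetric matrix and $\mathscr P$ a set of pairs of distinct vertices. Let $J$ contain each pair of $\mathscr P$ independently with probability $q>0$. Let $W$ be the supremum of $\sum_{e\in\mathscr P}|R(e)Z(e)|$ over symmetric $Z$ which vanish on $J$ and have $\operatorname{tr}|Z|\le1$. Then, for an absolute constant $C$,*

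$$\mathbb EW\le\frac Cq\Big\{\max_i R^2(i,i)^{1/2}+\sqrt{\log p}\,\max_{i\ne j}|R(i,j)|\Big\}.$$

**PROOF.** If $Z$ vanishes on $J$, then $q\sum|R(e)Z(e)|=\sum\{q-1_J(e)\}|R(e)Z(e)|$. Take the supremum of the right side over all symmetric $Z$ with $\operatorname{tr}|Z|\le1$. Symmetrisation and the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12] bound its mean by a constant times

$$\mathbb E\sup_Z\sum_{e\in\mathscr P}\epsilon(e)R(e)Z(e)=\tfrac12\,\mathbb E\|\epsilon\circ R\circ1_{\mathscr P}\|,$$

where $\epsilon$ is a symmetric matrix of independent signs. By Bandeira and van Handel (2016), the last expectation is at most a constant times the expression in braces. □

We couple graphs $G_t$, $0<t<1$, by giving the pairs independent uniform labels and taking as edges those with label at most $t$. Thus $G=G_\theta$. A subscript $t$ on a matrix means that it is formed from $G_t$, with $t$ in place of $\theta$. The operators $x_w$ do not depend on $t$.

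**LEMMA 4.** *Let $t>\theta$, and let $Y$ be a symmetric path polynomial over $G_t$ with limit $y\ge\omega>0$. For each $\varepsilon>0$ there is whp a symmetric $D$, vanishing on the diagonal and on $E$, such that $Y+D\ge\frac12\omega I$ and $\|D\|_2\le\varepsilon$. If $t<\theta$, the same holds with $\tilde E$ in place of $E$.*

**PROOF.** Given $\delta>0$, choose a real polynomial $g$ such that $|g(x)^2+\frac34\omega-x|\le\delta$ on the spectrum of $y$. Put $R=g(Y)^2+\frac34\omega I-Y$, so that $Y+R\ge\frac34\omega I$. By Lemma 1, whp every row of $R$ has length at most $2\delta$, and its off-diagonal entries are at most $p^{-1/4}$ in modulus.

Condition on $G_t$, $\Gamma$ and the $X_j$. This fixes $R$, while each edge of $G_t$ lies outside $E$ independently with probability $1-\theta/t$. Apply Lemma 3 to these edges, and then Markov's inequality. With probability at least $1-C\sqrt\delta-o(1)$, where $C$ depends only on $t$ and $\theta$,

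$$|\operatorname{tr}(RZ)|\le(2\sqrt\delta+2\delta)\operatorname{tr}|Z|$$

for every symmetric $Z$ vanishing on $\tilde E$. By the Hahn–Banach theorem there is then a symmetric $\Delta$, agreeing with $R$ on the diagonal and on $E$, with $\|\Delta\|\le2\sqrt\delta+2\delta$. For small $\delta$ the matrix $D=R-\Delta$ has the required properties. As $\delta$ is arbitrary, such a $D$ exists whp.

For $t<\theta$, interchange edges and nonedges. □

### 4.4. Proof of Theorem 1

Take $h$ from Proposition 3. For $\varepsilon>0$ choose a finite combination of words $h_\varepsilon\in\mathscr T$ with $\|h_\varepsilon-h\|\le\varepsilon$. Then $\|[h_\varepsilon]-[h]\|\le2\varepsilon$. Let $H$ be the corresponding combination of the $T_w$, and put

$$K^\circ=L+\sqrt{\theta/\eta}\;1_{\tilde E}\circ H,\qquad \Omega^\circ=M+\beta I+\alpha A+c^{-1}\sqrt{\eta/\theta}\;1_E\circ H. \tag{14}$$

Call a random quantity *negligible* if it tends to zero in probability when first $p\to\infty$ and then $\varepsilon\to0$.

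**PROPOSITION 4.** *Whp (1) has a unique positive definite solution $K$. The quantities $\|K-K^\circ\|_1$, $\|K^{-1}-\Omega^\circ\|_1$ and $\tau\log K-\tau\log k$ are negligible. So is*

$$\frac1{p^2}\sum_{i<j}\sqrt p\,\Big\{|(K-K^\circ)(i,j)|+|(K^{-1}-\Omega^\circ)(i,j)|\Big\}. \tag{15}$$

**PROOF.** Let $P$ and $Q$ be polynomials approximating $L$ and $M$ within $\varepsilon$, as in the definition of regularity. Over $G_t$ form the path polynomials

$$Z_t=\sqrt\theta\,\big(\sqrt{1-t}\,H_t+\sqrt t\,\xi_t\circ H_t\big),\qquad Y_t=P(A_t,V^\circ)+Z_t,$$

$$Z'_t=\frac{\sqrt\eta}c\big(\sqrt t\,H_t-\sqrt{1-t}\,\xi_t\circ H_t\big),\qquad Y'_t=Q(A_t,V^\circ)+\beta I+\alpha A_t+Z_t'.$$

By (10), $Z_t$ vanishes on the diagonal and the edges of $G_t$, and $Z_t'$ vanishes on its nonedges. By (13), the limits of $Y_\theta$ and $Y'_\theta$ are within $O(\varepsilon)$ of $k$ and $k^{-1}$ in norm.

For fixed $\varepsilon$ we have three kinds of continuity at $t=\theta$.

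- The limits of $Y_t$ and $Y'_t$ are norm continuous, being polynomials in fixed operators with continuous coefficients.
- The limit in probability of $\|A_t-A\|$ tends to 0 as $t\to\theta$, because $A_t-A$ is a Wigner matrix whose normalised variance tends to 0.
- $\mathbb E\|Z_t-Z_\theta\|_2^2$ and $\mathbb E\|Z'_t-Z'_\theta\|_2^2$ tend to 0 uniformly in $p$. Indeed, since different paths are uncorrelated, $\mathbb E\|T_{w,t}-T_{w,\theta}\|_2^2\le\mathbb E(\prod\xi_t-\prod\xi_\theta)^2$, the products running over the brackets of a single path.

Fix $\omega>0$ with $k\ge2\omega$ and $k^{-1}\ge2\omega$. For small $\varepsilon$, choose $t'<\theta<t$ so close to $\theta$ that the errors these changes cause in $Y$ and $Y'$ are at most $\varepsilon$. Lemma 4 applies to $Y_t$ and $Y'_{t'}$, and gives $D$ and $D'$. Put

$$K^\flat=L+Z_t+D,\qquad \Omega^\flat=M+\beta I+\alpha A+Z'_{t'}+D'.$$

Whp these differ from $Y_t+D$ and $Y'_{t'}+D'$ by $O(\varepsilon)$ in operator norm, so both are at least $\frac14\omega I$. Also $K^\flat$ agrees with $L$ on the diagonal and on $E$, while $\Omega^\flat$ agrees with $M$ on $\tilde E$.

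The theorem quoted at (1), applied to $K^\flat$ and $\Omega^\flat$, now gives the existence and uniqueness of $K$. Since $\operatorname{tr}\{(K^\flat-K)(\Omega^\flat-K^{-1})\}=0$, we have the identity of Speed and Kiiveri (1986, Lemma 1):

$$\mathscr I(K^\flat|K)+\mathscr I\big(K\,|\,(\Omega^\flat)^{-1}\big)=\mathscr I\big(K^\flat\,|\,(\Omega^\flat)^{-1}\big). \tag{16}$$

The $\|\cdot\|_2$ distances between $K^\flat$, $K^\circ$ and $Y_\theta$ are negligible, as are those between $\Omega^\flat$, $\Omega^\circ$ and $Y'_\theta$. The function $\log\max(x,\omega/4)$ is Lipschitz. Hence Lemma 1 and the Hoffman–Wielandt inequality show that

$$\tau(K^\flat\Omega^\flat)-1,\qquad \tau\log K^\flat-\tau\log k,\qquad \tau\log\Omega^\flat+\tau\log k$$

are negligible. So the right side of (16), divided by $p$, is negligible. The same must hold for each term on the left.

For every $\delta>0$ there is a $C_\delta$ with

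$$|\lambda-1|+|\log\lambda|\le\delta+C_\delta(\lambda-1-\log\lambda),\qquad\lambda>0.$$

Apply this to the eigenvalues of $K^\flat K^{-1}$, $K\Omega^\flat$ and $K^\flat\Omega^\flat$. The first shows that $\tau\log K-\tau\log K^\flat$ is negligible. It also shows that

$$\|K^{-1}-(K^\flat)^{-1}\|_1\le\frac4\omega\,\big\|(K^\flat)^{1/2}K^{-1}(K^\flat)^{1/2}-I\big\|_1$$

is negligible. In the same way the second deals with $\|K-(\Omega^\flat)^{-1}\|_1$, and the third with $\|K^\flat-(\Omega^\flat)^{-1}\|_1$ and $\|\Omega^\flat-(K^\flat)^{-1}\|_1$. The triangle inequality gives the assertions about $\|\cdot\|_1$.

Finally, $K-K^\circ$ vanishes on $E$ and $K^{-1}-\Omega^\circ$ vanishes on $\tilde E$. Use Lemma 3 with all pairs, with every entry of $R$ equal to $p^{-1/2}$, and with $J=E$ or $J=\tilde E$. It bounds (15) by $W\|K-K^\circ\|_1+W'\|K^{-1}-\Omega^\circ\|_1$, where $W$ and $W'$ have bounded means. □

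The mean absolute difference between the ordered eigenvalues of two symmetric matrices is at most their $\|\cdot\|_1$ distance. Parts (i) and (ii) of Theorem 1 therefore follow from Proposition 4 and from Lemma 1 applied to $Y_\theta$ and $Y'_\theta$.

By Lemma 2, symmetry and Chebyshev's inequality, the joint empirical distribution of the entries of $\xi$, $\sqrt p\,\Gamma$ and $\sqrt p\,H$ converges to a product law whose last factor is $N(0,\|h_\varepsilon\|_2^2)$. Since $\|h_\varepsilon\|_2\to\sigma$, parts (iii) and (iv) follow from (14) and (15). □

### 4.5. Proof of Theorem 2

Theorem 1 applies, by Proposition 2. If $\sigma$ were zero, then (4c) and (3) would give $k=l$ and $l^{-1}\in\mathscr E$. This would make $v_1$ a function of $a$, which is impossible because $v_1$ is nonconstant and free from $a$. The rest of (i) follows from Theorem 1(i)–(iii), since the left side of (4b) is strictly decreasing in $c$ for fixed $\nu$.

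The whole construction is symmetric in the vertices. Truncating the summands of (15) at 1 and taking expectations, we see that

$$\sqrt p\,(K-K^\circ)(1,2)\quad\text{and}\quad\sqrt p\,(K^{-1}-\Omega^\circ)(1,2)\quad\text{are negligible}. \tag{17}$$

This remains true conditionally on any event of fixed positive probability. Part (ii) now follows from (14) and Lemma 2.

In (iii) we may assume $\mathbb P(\zeta=0)>0$, because the sample does not depend on $\Gamma$ when $\rho=0$. Condition on $\Gamma(1,2)=0$. Then $S$ does not depend on whether $\{1,2\}$ is an edge, and by Lemma 2 neither does $H(1,2)$. Replacing $G$ by $G^+$ or $G^-$ amounts to conditioning further on an event of probability $\theta$ or $\eta$. So both fits exist whp, and (17) shows that

$$\sqrt p\,\big\{(K^--S)(1,2)-\sqrt{\theta/\eta}\,H(1,2)\big\},\qquad \sqrt p\,\big\{(K^+)^{-1}(1,2)-c^{-1}\sqrt{\eta/\theta}\,H(1,2)\big\}$$

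are negligible, with the *same* variable $H(1,2)$ in both.

The matrix $K^+-K^-$ vanishes on the diagonal and the edges of $G^-$. The difference of the inverses vanishes on the nonedges of $G^+$. Only the pair $\{1,2\}$ survives in the trace of their product, and so

$$\mathscr J=\mathscr I(K^+|K^-)+\mathscr I(K^-|K^+)=(K^--S)(1,2)\cdot(K^+)^{-1}(1,2).$$

Thus $p\mathscr J-pH(1,2)^2/c$ is negligible, and Lemma 2 gives $p\mathscr J\Rightarrow(\sigma^2/c)\chi_1^2$.

Let $\lambda_i$ now denote the eigenvalues of $K^+(K^-)^{-1}$. They sum to $p$ by the likelihood equations, whence

$$\Lambda=n\sum(\lambda_i-1-\log\lambda_i),\qquad 2\mathscr J=\sum(\lambda_i+\lambda_i^{-1}-2).$$

As $\mathscr J\to0$, we have $\max_i|\lambda_i-1|\to0$ in probability. The ratio of corresponding summands tends to $\frac12$ as $\lambda\to1$. Hence $\Lambda=n\mathscr J\{1+o_P(1)\}$, which proves the first limit in (iii). The second follows from (i). □

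## 5. Some comments about the solution

The factor $\gamma\sigma^2/c$ can be far from the classical value 1. Take $\rho=0$ and $\gamma>1$. For small $c$ put $k=f_c(l-cb+\sqrt{cu}\,s)$, and consider the map

$$(u,b)\mapsto\Big(\operatorname{var}_\nu(1/x)\Big/\iint\frac{d\nu\,d\nu}{xy+c}\,,\ \ \tau(k^{-1})\Big).$$

As $c\to0$ it converges, uniformly on bounded sets, to the constant $\big(1/(\gamma-1),\,\gamma/(\gamma-1)\big)$. By Brouwer's theorem it has a fixed point nearby. By (3) and (7), this solves (4) with $\sigma^2=cu$, for a value of $\theta$ which tends to 1. Along these values $\gamma\sigma^2/c\to\gamma/(\gamma-1)$. This agrees with the exact beta distribution for deleting one edge from the complete graph, and is arbitrarily large for $\gamma$ near 1.

The limit also has a geometric description. The matrix $K$ minimises $\tau(MK)-\tau\log K$ over the positive definite matrices with the prescribed entries. By (9) and convexity, $k$ minimises the same function over the elements $l+z$ with $z$ satisfying (5). In the limit, then, the subspace of matrices supported on $\tilde E$ acts like a circular cone with axis $s$ and half-angle $\arccos\sqrt\theta$. This is the cone which Gordon's comparison produces for a uniformly random subspace of the same relative dimension.

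Our results concern a fixed edge density and regular data. They do not control the extreme eigenvalues of $K$. We have shown that feasibility is necessary for (4), but not that it is necessary for $K$ to exist.
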